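\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PG}{\mathcal{PG}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{The prediction value without linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We determine all values for probabilistic TU games that are consistent in the sense of Koster, Kurz, Lindner and Napel, with players drawn from an infinite set. On games with full support, a player's value is an arbitrary function of her probability of cooperating and of the expected worths given that she does or does not cooperate. On these games the prediction value (PV) is the only consistent value that is efficient for a single player and for two independent players whose probabilities of cooperating add up to one. Linearity, anonymity and the informational dummy-dictator property are not needed. Both results extend to all probabilistic games if the worths of coalitions of probability zero are disregarded. We also prove the original characterization of the PV under weaker hypotheses, characterize the PV within simple games, and obtain a two-axiom characterization of the Banzhaf value.}

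\section{Introduction}

\noindent The importance of a member of a decision body is traditionally measured by her marginal contributions. The values of Shapley (1953) and Banzhaf (1965) are of this kind, as are all \emph{probabilistic values} (Weber 1988). When decisions are correlated, one can also ask how much a member's decision reveals about the outcome. Koster, Kurz, Lindner and Napel (2013, 2017) answer this with the \emph{prediction value (PV)}: the expected worth of a random coalition given that the member belongs to it, minus the expected worth given that she does not. For Boolean functions the same quantity had been studied as a voter's \emph{effect} by H\"aggstr\"om, Kalai and Mossel (2006).

The main theorem of Koster et al.\ (2013) singles out the PV by four axioms.\footnote{All numbered references to Koster et al., and the correction in Remark~\ref{rem:phi}, concern the 2013 preprint. According to its abstract, the 2017 journal version uses anonymity, linearity, consistency and two normalization conditions. We know of no earlier characterization of the PV that avoids linearity.} The first is \emph{linearity}. The second is \emph{consistency}: averaging out a player who is worth nothing on her own must not change the values of the others. The remaining two, \emph{full control} and the \emph{informational dummy-dictator property (IDDP)}, prescribe values in dictator games with one and two players. The number prescribed by (IDDP) is itself a difference of conditional expectations. So the theorem does not tell us how much of the PV's form is due to consistency. An example suggests that it may be a great deal.

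\begin{example}\label{ex:1}
Three voters decide on a bill, which passes if and only if voters 2 and 3 support it. With probability $1/2$ all three support it, and otherwise only voter 2 does. Voter 1 is a null player. But an observer who overlooks voter 3 sees the bill pass exactly when 1 and 2 support it. To him, voter 1 is decisive whenever she votes \emph{yes}. A consistent value must give her the same number in both descriptions.
\end{example}

This paper identifies exactly what survives such changes of description. Suppose for the moment that every coalition has positive probability. We show that a value is consistent if and only if each player's value depends on just three numbers: her probability of cooperating and the two conditional expectations that enter the PV (Theorem~\ref{thm:class}). The conditional expectations are thus a consequence of consistency alone.

It then takes little to arrive at their difference. The PV is the only consistent value that is \emph{weakly efficient} (Theorem~\ref{thm:main}). This means that it distributes the worth of the grand coalition when there is one player, and when there are two independent players who are as likely to both cooperate as to both refuse. Weak efficiency does not say how two players should share, and it does not mention correlated behavior. Given efficiency for one player, a consistent value cannot be efficient at any other product distribution (Proposition~\ref{prop:max}). When coalitions may have probability zero, the characterization remains true if their worths are disregarded. Without this requirement, our classification still yields the theorem of Koster et al.\ on its entire domain, with both linearity and full control weakened (Theorem~\ref{thm:old}).

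Combining consistency with a condition on two-player games goes back to Hart and Mas-Colell (1989). Ruiz (1999) and S\'anchez-P\'erez (2010) treat the Banzhaf value along these lines. Closest in spirit to our results is Casajus (2012), who showed that the characterizations of the Banzhaf value by amalgamation of players in Lehrer (1988) and later work contain redundant axioms. The technique of enlarging a game before reducing it is also familiar, for instance from Sobolev (1975). In our case it suffices to add one veto player.

Section~\ref{sec:games} fixes notation and Section~\ref{sec:char} contains the characterizations. We turn to probabilistic values in Section~\ref{sec:prob} and to voting bodies in Section~\ref{sec:vote}. Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Probabilistic games and their reductions}\label{sec:games}

\noindent We use the framework of Koster et al. A \emph{probabilistic game} $G=(N,v,P)$ consists of a finite non-empty set $N\subset\mathbb N$, a function $v\colon 2^N\to\mathbb R$ with $v(\varnothing)=0$, and a probability distribution $P$ on $2^N$.\footnote{We omit braces where this is harmless, as in $v(ij)$ or $S\cup i$.} We write $\PG$ for the class of all these games. The subclass $\PG^+$ consists of those with \emph{full support}, i.e., with $P(S)>0$ for all $S\subseteq N$. An \emph{extended value} $\varphi$ on a class of games assigns a vector $\varphi(G)\in\mathbb R^N$ to each game in it. Axioms are always imposed only on games in the class at hand.

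For $\varnothing\ne T\subseteq N$, the unanimity game $u_T$ equals $1$ on supersets of $T$ and $0$ elsewhere. Player $i$ is \emph{null} if $v(S\cup i)=v(S)$ for all $S$. Put $p_i=\sum_{S\ni i}P(S)$ and
\[
\mu_i^+=\frac1{p_i}\sum_{S\ni i}P(S)v(S),\qquad
\mu_i^-=\frac1{1-p_i}\sum_{S\not\ni i}P(S)v(S).
\]
As in Koster et al., conditioning on an event of probability zero gives zero. So $\mu_i^+=0$ if $p_i=0$, and $\mu_i^-=0$ if $p_i=1$.

\begin{definition}
The \emph{profile} of player $i$ in $G$ is $\pi_i(G)=(p_i,\mu_i^+,\mu_i^-)$. Her \emph{prediction value} is $\xi_i(G)=\mu_i^+-\mu_i^-$.
\end{definition}

The expected worth $m=\sum_SP(S)v(S)$ equals $p_i\mu_i^++(1-p_i)\mu_i^-$. Therefore
\begin{equation}\label{eq:mu}
\mu_i^+=m+(1-p_i)\xi_i,\qquad \mu_i^-=m-p_i\xi_i .
\end{equation}

\begin{definition}[Koster et al.]
Player $j$ is \emph{dependent} in $G$ if $v(j)=0$. If also $|N|\ge2$, the \emph{reduced game} $G_{-j}=(N\setminus j,v_{-j},P_{-j})$ is given by
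\begin{align}
P_{-j}(S)&=P(S)+P(S\cup j),\label{eq:redP}\\
P_{-j}(S)\,v_{-j}(S)&=P(S)v(S)+P(S\cup j)v(S\cup j)\label{eq:redv}
\end{align}
for $S\subseteq N\setminus j$, where $v_{-j}(S)=0$ if $P_{-j}(S)=0$. An extended value is \emph{consistent} if $\varphi_i(G)=\varphi_i(G_{-j})$ for all $G$, all dependent $j$ and all $i\in N\setminus j$.
\end{definition}

Coalitions of probability zero need some care. Let $\bar v(S)=v(S)$ if $P(S)>0$, and $\bar v(S)=0$ otherwise.

\begin{definition}
The game $G$ is \emph{trimmed} if $v=\bar v$. It is \emph{regular for} $i\in N$ if it is trimmed or has a dependent player other than $i$.
\end{definition}

In particular, a game with full support is regular for all its players.

To treat several domains at once, call a class $\D\subseteq\PG$ \emph{admissible} if it consists of all games whose pair $(N,P)$ lies in a family with the following two properties.
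\begin{enumerate}
\item[(D1)] The family is closed under passing to $(N\setminus j,P_{-j})$ when $|N|\ge2$.
\item[(D2)] There are numbers $r_k\in(0,1)$, $k\in\mathbb N$, such that the family is closed under adding any new player $k$ who cooperates with probability $r_k$, independently of the others.
\end{enumerate}
Both $\PG$ and $\PG^+$ are admissible. So is, for a fixed sequence $r=(r_k)$ in $(0,1)$, the class $\PG^r$ of games in which every player $k$ cooperates independently with probability $r_k$.

\section{Characterizing consistent values and the prediction value}\label{sec:char}

\noindent We first record what a reduction preserves.

\begin{proposition}\label{prop:profile}
Let $j$ be dependent in $G$ and let $i\in N\setminus j$. Then $G$ and $G_{-j}$ are regular for $i$, and $\pi_i(G)=\pi_i(G_{-j})$.
\end{proposition}

\begin{proof}
The game $G$ has the dependent player $j\neq i$, and $G_{-j}$ is trimmed. Sum \eqref{eq:redP} and \eqref{eq:redv} over the coalitions $S\subseteq N\setminus j$ that contain $i$, and then over those that do not. This shows that $p_i$ and the sums defining $\mu_i^+$ and $\mu_i^-$ are the same in both games.
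\end{proof}

Our first theorem says that a consistent value can use no other information about a regular game.

\begin{theorem}\label{thm:class}
An extended value $\varphi$ on an admissible class $\D$ is consistent if and only if there are functions $F_i\colon\mathbb R^3\to\mathbb R$, $i\in\mathbb N$, such that
\begin{equation}\label{eq:F}
\varphi_i(G)=F_i(p_i,\mu_i^+,\mu_i^-)\quad\text{whenever $G\in\D$ is regular for $i$.}
\end{equation}
\end{theorem}

The functions $F_i$ are arbitrary, and so is $\varphi_i(G)$ if $G$ is not regular for $i$. For values that are \emph{linear} in $v$, for each fixed $(N,P)$, the description becomes explicit.

\begin{corollary}\label{cor:lin}
Let $\varphi$ be linear and consistent on $\PG$. Then there are functions $a_i,b_i\colon[0,1]\to\mathbb R$ such that
\[
\varphi_i(G)=a_i(p_i)\,\mu_i^+-b_i(p_i)\,\mu_i^-
\]
whenever $G$ is regular for $i$ or $|N|\ge3$. Conversely, this formula defines a linear and consistent value for any choice of $a_i$ and $b_i$.
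\end{corollary}

We now select the PV from the class in Theorem~\ref{thm:class} without appealing to linearity.

\begin{definition}
An extended value is \emph{efficient at} a distribution $P$ on $2^N$ if
\[
\sum_{i\in N}\varphi_i(N,v,P)=\bar v(N)\quad\text{for all }v.
\]
It is \emph{weakly efficient} if it is efficient at every one-player distribution, and at every product distribution for two players $i,j$ with $p_i+p_j=1$.
\end{definition}

If $P(N)>0$, this is the usual notion of efficiency. If the grand coalition never forms, there is nothing to distribute. For two independent players, $p_i+p_j=1$ is equivalent to $P(\varnothing)=P(N)$.

\begin{definition}
An extended value is \emph{support invariant} if $\varphi(N,v,P)=\varphi(N,w,P)$ whenever $v(S)=w(S)$ for all $S$ with $P(S)>0$.
\end{definition}

On $\PG^+$ this condition is vacuous.

\begin{proposition}\label{prop:PV}
The prediction value is consistent, weakly efficient and support invariant.
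\end{proposition}

\begin{proof}
Consistency follows from Proposition~\ref{prop:profile}, and support invariance from the definition. If $N=\{i\}$, then $\mu_i^+=\bar v(i)$ and $\mu_i^-=0$. Now let $N=\{i,j\}$ and let $P$ be a product distribution with $p_i+p_j=1$. If $0<p_i<1$, then
\[
\xi_i=p_iv(i)+p_j\big(v(ij)-v(j)\big),\qquad
\xi_j=p_jv(j)+p_i\big(v(ij)-v(i)\big),
\]
and the sum is $v(ij)$. Otherwise we may assume $p_i=0$ and $p_j=1$. Then $\xi_i+\xi_j=-v(j)+v(j)=0=\bar v(N)$.
\end{proof}

The converse is our main characterization.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(i)] On $\PG^+$, the prediction value is the only extended value that is consistent and weakly efficient.
\item[(ii)] On $\PG$, every consistent and weakly efficient extended value satisfies $\varphi_i(G)=\xi_i(G)$ whenever $G$ is regular for $i$. The prediction value is the only such value that is also support invariant.
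\end{enumerate}
\end{theorem}

The restriction to two players and to $p_i+p_j=1$ may look arbitrary. The next result shows that consistency forces it.

\begin{proposition}\label{prop:max}
Let $\varphi$ be consistent on $\PG^+$ and efficient at all one-player distributions with full support. Suppose it is efficient at a distribution $P$ with full support and $|N|\ge2$. Then $N$ consists of two players $i,j$, and $P(N)=p_ip_j/(p_i+p_j)$. If $P$ is a product distribution, this means $p_i+p_j=1$.
\end{proposition}

\begin{proof}
Suppose $|N|\ge3$ and pick distinct $a,b\in N$. Define $v$ by letting $P(S)v(S)$ equal $1$ for $S=N$ and $S=N\setminus ab$, equal $-1$ for $S=N\setminus a$ and $S=N\setminus b$, and equal $0$ otherwise. Then $\mu_i^+=\mu_i^-=0$ for all $i\in N$. By Theorem~\ref{thm:class}, every player has the same value as in the zero game. Since $v(N)\ne0$, this contradicts efficiency at $P$.

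So $N=\{i,j\}$. In $(N,u_{ij},P)$, player $i$ has the profile $(p_i,P(N)/p_i,0)$. This is also her profile in the one-player game with probability $p_i$ and worth $P(N)/p_i$. Hence $\varphi_i(N,u_{ij},P)=P(N)/p_i$, and likewise for $j$. Efficiency at $P$ gives $P(N)(1/p_i+1/p_j)=1$.
\end{proof}

Theorem~\ref{thm:class} also shows that the original axioms ask for more than is needed. We recall the two normalizations of Koster et al.\ and isolate a special case of linearity.

\begin{definition}
An extended value $\varphi$ satisfies
\begin{enumerate}
\item[(a)] \emph{full control} if $\varphi_i(\{i\},u_i,P)$ is $1$ for $p_i>0$ and $0$ for $p_i=0$;
\item[(b)] \emph{(IDDP)} if, for all $i\neq j$ and all $P$,
\[
\varphi_i(\{i,j\},u_j,P)=P(j\in S\mid i\in S)-P(j\in S\mid i\notin S);
\]
\item[(c)] \emph{translation covariance} if, for all games, all $j\in N$ and all $c\in\mathbb R$,
\[
\varphi(N,v+cu_j,P)=\varphi(N,v,P)+c\,\varphi(N,u_j,P).
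\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:old}
On $\PG$, the prediction value is the only extended value that satisfies consistency, translation covariance, (IDDP), and full control for $p_i\in\{0,1\}$.
\end{theorem}

This contains Theorem~1 of Koster et al. The appendix proves Theorems~\ref{thm:class}--\ref{thm:old}, Corollary~\ref{cor:lin} and the following lemma, by which no axiom in Theorem~\ref{thm:main} or~\ref{thm:old} can be omitted.

\begin{lemma}\label{lem:indep}
Define extended values on $\PG$ as follows.
\begin{enumerate}
\item[(i)] $\Psi^1_i=\xi_i$ if $|N|\le2$, and $\Psi^1_i=0$ otherwise.
\item[(ii)] $\Psi^2_i=\mu_i^+$.
\item[(iii)] $\Psi^3_i=\xi_i+2p_i-1$.
\item[(iv)] $\Psi^4_i=\xi_i+1$ if $|N|\ge3$ and $G$ is not regular for $i$, and $\Psi^4_i=\xi_i$ otherwise.
\item[(v)] $\Psi^5_i=\max\{-1,\min\{1,\xi_i\}\}$.
\item[(vi)] $\Psi^6_i=v(i)$ if $|N|=1$, and $\Psi^6_i=\xi_i$ otherwise.
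\end{enumerate}
Of the axioms in Theorem~\ref{thm:main}, the values $\Psi^1,\Psi^2,\Psi^3,\Psi^4$ violate only consistency, the two-player part of weak efficiency, its one-player part, and support invariance, respectively. The first three violations occur already on $\PG^+$. Of the axioms in Theorem~\ref{thm:old}, the values $\Psi^1,\Psi^2,\Psi^5,\Psi^6$ violate only consistency, (IDDP), translation covariance, and full control, respectively.
\end{lemma}

\section{Relation between consistent values and probabilistic values}\label{sec:prob}

\noindent Any weighted sum of marginal contributions gives zero to null players. Once correlation is allowed, this is incompatible with consistency except in a trivial way.

\begin{corollary}\label{cor:null}
Let $\varphi$ be consistent on $\PG$ and give zero to every null player. Then $\varphi_i(G)=0$ whenever $G$ is regular for $i$.
\end{corollary}

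\begin{proof}
Let $\pi_i(G)=(p,x,y)$. On four players $i,j,k,l$, consider the game $xu_j+yu_k$ with the distribution that gives probability $p$ to $\{i,j\}$ and $1-p$ to $\{k\}$. It is regular for $i$ because $l$ is dependent. Player $i$ is null and has the profile $(p,x,y)$. So $F_i(p,x,y)=0$ in \eqref{eq:F}.
\end{proof}

\begin{remark}\label{rem:phi}
In particular, the conditional decisiveness measure $\Phi_i^+=\mathbb E[v(S)-v(S\setminus i)\mid i\in S]$ of Laruelle and Valenciano (2005) is not consistent. Example~\ref{ex:1} shows this directly: removing voter 3 turns $u_{23}$ into $u_{12}$ and raises $\Phi_1^+$ from $0$ to $1$. Hence $\xi-\Phi^+$ is not consistent either. This corrects parts (i) and (ii) of Lemma~1 in Koster et al.\ (2013). Their Theorem~1 is unaffected, and the linear values $\Psi^2$ and $\Psi^6$ above can replace the two examples.
\end{remark}

The picture changes if agreement with probabilistic values is required only under independence. In the additive game $cu_i+du_k$, every probabilistic value gives $c$ to player $i$. Say that $\varphi$ has the \emph{independent dummy property} if
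\[
\varphi_i(\{i,k\},cu_i+du_k,P)=c
\]
for all $i\ne k$, all $c,d\in\mathbb R$ and all product distributions $P$ with full support. The PV has this property.

\begin{proposition}\label{prop:dummy}
On every admissible class $\D\subseteq\PG^+$, the prediction value is the only consistent extended value with the independent dummy property.
\end{proposition}

\begin{proof}
Let $G\in\D$ with $\pi_i(G)=(p,x,y)$, and take $k\notin N$. By (D1) and (D2), the product distribution $Q$ for the players $i,k$ with marginals $p,r_k$ occurs in $\D$. Under $Q$, player $i$ has the profile $(p,x,y)$ in the game $(x-y)u_i+(y/r_k)u_k$. Theorem~\ref{thm:class} gives $\varphi_i(G)=x-y$.
\end{proof}

On $\PG^r$ the distribution is determined by $N$, so extended values are ordinary TU values. There the PV is the \emph{multinomial probabilistic value}
\[
\xi_i(N,v)=\sum_{S\subseteq N\setminus i}\ \prod_{j\in S}r_j\prod_{j\in N\setminus(S\cup i)}(1-r_j)\,\big(v(S\cup i)-v(S)\big),
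\]
as Koster et al.\ observed. Proposition~\ref{prop:dummy} thus characterizes each of these values by two axioms. For $r_k\equiv1/2$, which gives the Banzhaf value, efficiency for two players can replace the dummy property.

\begin{corollary}\label{cor:banzhaf}
The Banzhaf value is the only TU value $f$ that is efficient in two-player games and satisfies $f_i(N,v)=f_i(N\setminus j,v_{-j})$ whenever $i\ne j$ and $v(j)=0$. Here $v_{-j}(S)=\frac12\big(v(S)+v(S\cup j)\big)$.\footnote{This reduction does not refer to the value $f$. P\'erez-Castrillo and Sun (2021) study such value-free reductions in general, including ones that induce the Banzhaf value. Here only players with $v(j)=0$ may be removed, so a game cannot in general be reduced to a single player.}
\end{corollary}

\begin{proof}
The Banzhaf value has both properties by Proposition~\ref{prop:PV}. Conversely, $f$ is a consistent value on $\PG^r$ with $r_k\equiv1/2$. Lemma~\ref{lem:D} in the appendix gives $f_i-\xi_i=D_i(\frac12,m,\xi_i)$, where
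\[
D_i(\tfrac12,m,c)+D_j(\tfrac12,m,c)=0\quad\text{for all $i\ne j$ and all $m,c\in\mathbb R$.}
\]
The three equations for the pairs within a set $\{i,j,k\}$ force $D_i(\frac12,m,c)=0$.
\end{proof}

\section{Prediction values in voting bodies}\label{sec:vote}

\noindent A voting rule is a \emph{simple game}: a monotone function $v$ with values in $\{0,1\}$ and $v(N)=1$. Linear combinations and reductions of simple games need not be simple. The characterizations so far therefore do not apply to an index that is defined for voting bodies only. However, the method of adding one player still works. We use the \emph{null player out} property of Derks and Haller (1999), which here reads
\[
\varphi_i(N,v,P)=\varphi_i\big(N\setminus j,\,v|_{2^{N\setminus j}},\,P_{-j}\big)\quad\text{for all null players $j\ne i$.}
\]

\begin{theorem}\label{thm:simple}
On the class of probabilistic games with simple $v$, the prediction value is the only extended value that satisfies null player out, support invariance and (IDDP).
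\end{theorem}

\begin{proof}
If $j$ is null, then the restriction of $v$ to $2^{N\setminus j}$ is simple and agrees with $v_{-j}$ on the support of $P_{-j}$. So the PV satisfies null player out by Proposition~\ref{prop:PV}. The other two properties are immediate.

Let $\varphi$ have the three properties. Fix $(N,v,P)$, $i\in N$ and $k\notin N$. Add $k$ as a null player who votes \emph{yes} exactly when the bill passes.\footnote{H\"aggstr\"om et al.\ (2006) mention a null voter who sides with the expected winner as an example of a large effect without influence.} That is, for $S\subseteq N$ put
\begin{gather*}
v'(S)=v'(S\cup k)=v(S),\\
P'(S\cup k)=P(S)v(S),\qquad P'(S)=P(S)\big(1-v(S)\big).
\end{gather*}
Then $v'$ agrees with $u_k$ on the support of $P'$, and all members of $N$ are null in $u_k$. Let $Q$ be the marginal of $P'$ for the players $i,k$. We obtain
\[
\varphi_i(N,v,P)=\varphi_i(N\cup k,v',P')=\varphi_i(N\cup k,u_k,P')=\varphi_i(\{i,k\},u_k,Q).
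\]
The middle equality uses support invariance, and the outer ones use null player out. By construction, $Q(k\in S\mid i\in S)=\mu_i^+$ and $Q(k\in S\mid i\notin S)=\mu_i^-$. So (IDDP) shows that the last term is $\xi_i(N,v,P)$.
\end{proof}

The Dutch Parliament of 2008--2010 illustrates Theorem~\ref{thm:class}. Koster et al.\ (2013, Section~5) report that SP, with 25 seats, and Verdonk, with one, voted alike throughout their data. Both have the PV $0.217$, while their $\Phi^+$-scores are $0.235$ and $0.001$. The tie is not peculiar to the PV. No party had a majority, so the game is regular for every party, and the two parties have the same profile. Exchanging their names therefore leaves each name's profile, and hence its value, unchanged. So \emph{every} consistent extended value on $\PG$ that is anonymous, i.e., unaffected by relabeling the players, gives them the same number.

\section{Concluding Remarks}\label{sec:concl}

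\noindent Koster et al.\ motivate consistency as robustness to overlooking a player. Theorem~\ref{thm:class} shows what accepting it entails. In a regular game, a consistent value can use nothing about a player except how often she cooperates and what her decision says about the expected worth. Weak efficiency then decides how these numbers are combined, and linearity and anonymity follow.

Our arguments use that a new player is always available, as is the case in the original framework. Some assumption of this kind is needed. Suppose that all players come from a fixed finite set $U$ with $|U|\ge3$. Then a game on $U$ without dependent players neither has a reduction nor is one, so consistency and weak efficiency leave its values undetermined.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:class}}

The main step links every regular game to a two-player game that is built from the profile alone. For a profile $(p,x,y)$ of player $i$ and a player $k\ne i$, let $H_k(p,x,y)=(\{i,k\},w,Q)$. Here $Q$ is the product distribution with marginals $p$ for $i$ and $r_k$ for $k$, and
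\begin{equation}\label{eq:H}
w(i)=0,\qquad w(ik)=x/r_k,\qquad w(k)=y/r_k .
\end{equation}

\begin{lemma}\label{lem:veto}
Let $\varphi$ be consistent on an admissible class $\D$. Let $G=(N,v,P)\in\D$ be regular for $i$, with $\pi_i(G)=(p,x,y)$, and let $k\notin N$. Then $H_k(p,x,y)\in\D$ and $\varphi_i(G)=\varphi_i(H_k(p,x,y))$.
\end{lemma}

\begin{proof}
\emph{Step 1: trimming.} If $G$ is not trimmed, it has a dependent player $j\ne i$. She is also dependent in $\bar G=(N,\bar v,P)\in\D$. By \eqref{eq:redv} we have $G_{-j}=\bar G_{-j}$, so $\varphi_i(G)=\varphi_i(\bar G)$. Since also $\pi_i(G)=\pi_i(\bar G)$, we may assume that $G$ is trimmed.

\emph{Step 2: adding a veto player.} Define $G'=(N\cup k,v',P')$ by
\begin{align*}
P'(S\cup k)&=r_kP(S), & v'(S\cup k)&=v(S)/r_k,\\
P'(S)&=(1-r_k)P(S), & v'(S)&=0
\end{align*}
for $S\subseteq N$. By (D2), $G'\in\D$. It is trimmed because $G$ is. Player $k$ is dependent, since $v'(k)=v(\varnothing)/r_k=0$. Moreover $P'_{-k}=P$, and \eqref{eq:redv} gives $v'_{-k}=\bar v=v$. Thus $G'_{-k}=G$. It follows that $\varphi_i(G')=\varphi_i(G)$ and, by Proposition~\ref{prop:profile}, that $\pi_i(G')=(p,x,y)$.

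\emph{Step 3: removing the other players.} In $G'$, every coalition without $k$ has worth zero. In a game with this property all players other than $k$ are dependent. By \eqref{eq:redv}, the property persists when one of them is removed. So we can remove the members of $N\setminus i$ one at a time, and by (D1) we stay in $\D$.

This leads to a trimmed game $(\{i,k\},w',Q)$ with $w'(i)=0$, in which $i$ has the same value and the same profile as in $G$. If $p>0$, the profile gives $x=r_kw'(ik)$. If $p=0$, both sides of this equation vanish, the right one because the game is trimmed. In the same way $y=r_kw'(k)$, for $p<1$ as well as for $p=1$. Hence $w'=w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If \eqref{eq:F} holds, then $\varphi$ is consistent by Proposition~\ref{prop:profile}. Conversely, let $\varphi$ be consistent. Take two games in $\D$ that are regular for $i$ and give her the same profile, and choose $k$ outside both player sets. By Lemma~\ref{lem:veto}, player $i$ has the same value in both games. So \eqref{eq:F} defines $F_i$ unambiguously at all profiles that occur. Put $F_i=0$ elsewhere.
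\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lin}]
Fix $i$ and some $k\ne i$, and take $r_k=1/2$. For each profile $(p,x,y)$, the game $H_k(p,x,y)$ is trimmed and gives $i$ this profile. Its distribution depends only on $p$, and \eqref{eq:H} reads $w=2xu_{ik}+2y(u_k-u_{ik})$. By linearity, $F_i(p,x,y)$ has the form $a_i(p)x-b_i(p)y$. This proves the formula for regular games.

If $|N|\ge3$, every unanimity game has a dependent player other than $i$. So the formula holds on a basis of the games on $N$, and by linearity on all of them. The converse follows from Proposition~\ref{prop:profile} and the linearity of $\mu_i^+$ and $\mu_i^-$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

With two players, the expected worth and the two prediction values can be varied independently. This turns efficiency into a functional equation.

\begin{lemma}\label{lem:D}
Let $\varphi$ be consistent on an admissible class $\D$, let $F_i$ be as in \eqref{eq:F}, and put
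\[
D_i(p,m,c)=F_i\big(p,\ m+(1-p)c,\ m-pc\big)-c .
\]
Then $\varphi_i(G)-\xi_i(G)=D_i(p_i,m,\xi_i(G))$ for every $G\in\D$ that is regular for $i$ and has expected worth $m$. Suppose further that $\varphi$ and $\xi$ are both efficient at a distribution $P$ for two players $i,j$ that has full support and occurs in $\D$. Then
\begin{equation}\label{eq:D}
D_i(p_i,m,c)+D_j(p_j,m,c')=0\quad\text{for all }m,c,c'\in\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:mu} and \eqref{eq:F}. For the second, consider the linear map $v\mapsto(m,\xi_i,\xi_j)$ from the three-dimensional space of games on $\{i,j\}$ to $\mathbb R^3$. If $v$ is in its kernel, then $\mu_i^-=\mu_j^-=0$ by \eqref{eq:mu}. As $P$ has full support, this gives $v(j)=v(i)=0$, and then $m=0$ gives $v(ij)=0$. So the map is a bijection. Choose $v$ with image $(m,c,c')$. The left side of \eqref{eq:D} then equals $(\varphi_i+\varphi_j)-(\xi_i+\xi_j)=v(ij)-v(ij)=0$.
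\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The PV has the stated properties by Proposition~\ref{prop:PV}. Let $\varphi$ be consistent and weakly efficient on $\PG^+$ or on $\PG$. Fix distinct players $i$ and $j$.

Let $0<p<1$ and $m\in\mathbb R$. Apply Lemma~\ref{lem:D} to the product distribution with $p_i=p$ and $p_j=1-p$. It gives $D_i(p,m,c)=-D_j(1-p,m,0)$, so $D_i(p,m,c)$ does not depend on $c$. The one-player game with $p_i=p$ and $v(i)=m/p$ has expected worth $m$, and in it $\varphi_i=\xi_i=m/p$. Hence $D_i(p,m,m/p)=0$, and so $D_i(p,m,c)=0$ for all $c$. Thus $\varphi_i(G)=\xi_i(G)$ whenever $G$ is regular for $i$ and $0<p_i<1$. This proves (i).

For (ii), the profiles $(1,x,0)$ and $(0,0,y)$ remain. The one-player game with $p_i=1$ and $v(i)=x$ is trimmed. So weak efficiency gives $F_i(1,x,0)=x$, and the same holds for $j$. Next let $N=\{i,j\}$, $P(\{j\})=1$ and $v=y(u_j-u_{ij})$. This game is trimmed, $P$ is a product distribution with $p_i+p_j=1$, and $\bar v(N)=0$. Weak efficiency gives
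\[
F_i(0,0,y)+F_j(1,y,0)=0,
\]
so $F_i(0,0,y)=-y$. Hence $\varphi_i=\xi_i$ on all games that are regular for $i$. If $\varphi$ is also support invariant, then every game satisfies
\[
\varphi(N,v,P)=\varphi(N,\bar v,P)=\xi(N,\bar v,P)=\xi(N,v,P).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:old}}

The PV is consistent by Proposition~\ref{prop:PV}, and the other three properties follow directly from its definition. Let $\varphi$ have all four, and let $F_i$ be as in \eqref{eq:F}. Translation covariance with $v=0$ and $c=1$ shows that $\varphi$ vanishes on every zero game. We first prove that $F_i(p,x,y)=x-y$ for every profile.

\emph{Case $0<p<1$.} Put $E(x,y)=F_i(p,x,y)-(x-y)$. For $a,b\in(0,1)$, let $P$ be the distribution for two players $i,j$ with
\[
p_i=p,\qquad P(j\in S\mid i\in S)=a,\qquad P(j\in S\mid i\notin S)=b.
\]
It has full support. Let $v(i)=0$, $v(ij)=x/a$ and $v(j)=y/b$. Player $i$ has the profile $(p,x,y)$ in $v$, and the profile $(p,x+ca,y+cb)$ in $v+cu_j$. By translation covariance and (IDDP), her value in the second game exceeds that in the first by $c(a-b)$. Hence
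\[
E(x+ca,y+cb)=E(x,y)\quad\text{for all }x,y,c\in\mathbb R .
\]
The vectors $(a,b)\in(0,1)^2$ span $\mathbb R^2$, so $E\equiv E(0,0)=0$.

\emph{Case $p=1$.} The one-player game $xu_i$ with $p_i=1$ is trimmed and has the profile $(1,x,0)$. Its value is $x$ by translation covariance and full control.

\emph{Case $p=0$.} Let $N=\{i,j\}$ and $P(\{j\})=1$. By (IDDP), $\varphi_i(N,u_j,P)=-1$. In $v=-yu_{ij}$, player $j$ is dependent and $i$ has the same profile as in the zero game. So $\varphi_i(N,v,P)=0$. The game $v+yu_j$ is trimmed and gives $i$ the profile $(0,0,y)$. Translation covariance yields $F_i(0,0,y)=-y$.

Thus $\varphi_i=\xi_i$ on games that are regular for $i$. Now suppose that $G=(N,v,P)$ is not. If $N=\{i\}$, then $p_i=0$, and translation covariance and full control give $\varphi_i(G)=0=\xi_i(G)$. Otherwise choose $j\in N\setminus i$ and write $v=v^0+v(j)u_j$. Player $j$ is dependent in $v^0$, so $\varphi_i$ and $\xi_i$ agree at $(N,v^0,P)$. They also agree at $(N,u_j,P)$. For $|N|=2$ this is (IDDP), and for $|N|\ge3$ the game is regular for $i$. Translation covariance gives $\varphi_i(G)=\xi_i(G)$. \qed

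\subsection*{Proof of Lemma~\ref{lem:indep}}

Each of the six values differs from $\xi$, and the first three do so on $\PG^+$. For $\Psi^4$, take $|N|=3$, $v(S)=|S|$ and $P(N)=1$. By Theorems~\ref{thm:main} and~\ref{thm:old}, it therefore suffices to verify the axioms that are claimed to hold.

The value $\Psi^1$ is linear and support invariant, and it equals $\xi$ on all games to which weak efficiency, (IDDP) and full control refer. The other five values are consistent by Theorem~\ref{thm:class}. For $\Psi^6$, note that it differs from $\xi$ only if $N=\{i\}$, $p_i=0$ and $v(i)\ne0$, and such a game is not regular.

The values $\Psi^2$ and $\Psi^3$ depend only on profiles, so they are support invariant. Moreover, $\Psi^2$ is linear and equals $\xi$ on one-player games, while the extra terms of $\Psi^3$ cancel when $p_i+p_j=1$. The value $\Psi^4$ equals $\xi$ for $|N|\le2$. The value $\Psi^5$ satisfies (IDDP) and full control because they prescribe numbers in $[-1,1]$. Finally, $\Psi^6$ is linear and equals $\xi$ on two-player games. \qed

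\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}
\item Banzhaf, J.~F. (1965). Weighted voting doesn't work: A mathematical analysis. \emph{Rutgers Law Review} 19, 317--343.
\item Casajus, A. (2012). Amalgamating players, symmetry, and the Banzhaf value. \emph{International Journal of Game Theory} 41, 497--515.
\item Derks, J. and H.~Haller (1999). Null players out? Linear values for games with variable supports. \emph{International Game Theory Review} 1, 301--314.
\item H\"aggstr\"om, O., G.~Kalai and E.~Mossel (2006). A law of large numbers for weighted majority. \emph{Advances in Applied Mathematics} 37, 112--123.
\item Hart, S. and A.~Mas-Colell (1989). Potential, value, and consistency. \emph{Econometrica} 57, 589--614.
\item Koster, M., S.~Kurz, I.~Lindner and S.~Napel (2013). The prediction value. arXiv:1311.5728.
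\item Koster, M., S.~Kurz, I.~Lindner and S.~Napel (2017). The prediction value. \emph{Social Choice and Welfare} 48, 433--460.
\item Laruelle, A. and F.~Valenciano (2005). Assessing success and decisiveness in voting situations. \emph{Social Choice and Welfare} 24, 171--197.
\item Lehrer, E. (1988). An axiomatization of the Banzhaf value. \emph{International Journal of Game Theory} 17, 89--99.
\item P\'erez-Castrillo, D. and C.~Sun (2021). Value-free reductions. \emph{Games and Economic Behavior} 130, 543--568.
\item Ruiz, L.~M. (1999). On the consistency of the Banzhaf semivalue. \emph{Top} 7, 163--168.
\item S\'anchez-P\'erez, J. (2010). Characterization of the Banzhaf value using a consistency axiom. \emph{Cubo} 12(1).
\item Shapley, L.~S. (1953). A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, 307--317. Princeton University Press.
\item Sobolev, A.~I. (1975). The characterization of optimality principles in cooperative games by functional equations (in Russian). \emph{Mathematical Methods in the Social Sciences} 6.
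\item Weber, R.~J. (1988). Probabilistic values for games. In A.~E. Roth (Ed.), \emph{The Shapley Value}, 101--119. Cambridge University Press.
\end{list}}

\end{document}
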